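# POORLY CONVEX LOSSES AND DIMENSION-FREE ONLINE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* We show that the optimal rate of online convex optimization holds without convexity. On a closed convex set of radius $r$ in a Hilbert space, a single randomized full-information strategy has expected regret at most $37Lr\sqrt T$ against every sequence of $T$ losses that are $L$-Lipschitz and have quasi-convex partial sums. This covers every pairwise poorly convex family of $L$-Lipschitz losses, and no randomization is needed if the family is known. On any bounded convex subset of a normed space, the optimal regret for such sequences is within a factor $O(\log T)$ of that for linear losses. One application is a dimension-free theorem of Bohnenblust–Karlin–Shapley type for these families.

2020 *Mathematics Subject Classification*: 26B25, 68W27, 90C26, 91A10.

*Key words and phrases*: pairwise poorly convex family, quasi-convexity, online optimization, regret, Nash equilibrium.

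**1. Introduction.** A central task in generalized convexity is to decide which theorems of optimization and game theory remain true when convexity is weakened. Quasi-convexity is often enough for a single objective function. It is lost under addition, however, and sums appear whenever an agent faces a mixed strategy, a random environment or a repeated decision.

Radzik (2014, 2020) dealt with this by means of *pairwise poorly convex families*, whose nonnegative combinations are all quasi-convex. (A closely related notion for single functions appears in Bector and Singh (1991).) The main result of Radzik (2020) extends the theorem of Bohnenblust, Karlin and Shapley (1950) to such families: in $\mathbb R^n$, mixtures of $n+1$ functions suffice. This bound comes from Helly's theorem and grows with the dimension.

Convex problems also obey estimates in which the dimension does not appear. The basic one is due to Zinkevich (2003). An agent who chooses $T$ points in a ball of radius $r$, each before seeing a convex $L$-Lipschitz loss, can keep the total loss within $O(Lr\sqrt T)$ of that of the best fixed point. This excess is called the *regret*. The bound yields the optimal rate of stochastic convex optimization and sparse approximate solutions of convex games.

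For arbitrary Lipschitz losses on the unit ball of $\mathbb R^n$, regret of order $\min\{T,\sqrt{nT}\}$ is unavoidable (Hazan, Theorem 14.5). The general non-convex bounds of Agarwal, Gonen and Hazan (2019) and Suggala and Netrapalli (2020) therefore depend on $n$. Ghai, Lu and Hazan (2022) and Barakat et al. (2026) study losses that become convex after a common smooth change of variables subject to further conditions. Hazan, Levy and Shalev-Shwartz (2015) obtain a dimension-free stochastic result with about $\varepsilon^{-4}$ samples, assuming local quasi-convexity of sample averages.

We prove that Zinkevich's bound holds for pairwise poorly convex families. We need only assume that the losses are $L$-Lipschitz, that their partial sums are quasi-convex, and that each loss is fully revealed after it is incurred.

- In a Hilbert space the regret is at most $37Lr\sqrt T$ (Theorem 3). This is optimal up to the constant. The strategy is randomized and does not know the family.
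- For a known family the same bound is attained without randomization. Among families of quasi-convex $L$-Lipschitz functions, sublinear regret without randomization is possible on every segment exactly when all nonnegative combinations are quasi-convex (Theorem 4).
- In every normed space, the optimal regret exceeds that for linear losses by a factor of at most $160\log_2(2T)$ (Theorem 1).

The classical proofs either replace a loss by a supporting affine function or add a strongly convex penalty to the sum of past losses. A poorly convex function need not have supporting affine functions, and adding a convex penalty destroys quasi-convexity. Our main tool is a penalty on *curves*. When a curve is indexed by the levels of a quasi-convex function, the penalized problem becomes a convex program, and we show that its solution is stable (Theorem 2).

Section 2 contains definitions and background. Section 3 treats general normed spaces. Section 4, which is independent of Section 3, studies the variational problem for curves, and Section 5 derives the main theorem from it. Examples follow in Section 6, and applications to games and stochastic optimization in Section 7.

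**2. Preliminary notions and definitions.** Throughout, $X$ is a bounded convex subset of a real normed space and has at least two points. We fix a number $L>0$ and an integer $T\ge1$, both known to the agent. A function on $X$ is *quasi-convex* if its sublevel sets are convex.

DEFINITION 1 (Radzik). A family $\mathcal F$ of functions on $X$ is *pairwise poorly convex* if for all $f,g\in\mathcal F$, all distinct $x,y\in X$ and every $z$ in the open segment between them, there is $p\in(0,1)$ with
$$f(z)\le pf(x)+(1-p)f(y),\qquad g(z)\le pg(x)+(1-p)g(y).$$

DEFINITION 2. A family $\mathcal F$ is *additively quasi-convex* if every finite linear combination of its members with nonnegative coefficients is quasi-convex.

The next fact is Lemma 2 of Radzik (2020). We recall the argument, which works in any dimension.

PROPOSITION 1. *Every pairwise poorly convex family is additively quasi-convex.*

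*Proof.* Fix $x,y,z$ as in Definition 1. For each $f$, the suitable numbers $p$ form an interval. Any two of these intervals meet, so any finitely many have a common point. Hence every nonnegative combination $F$ satisfies $F(z)\le\max\{F(x),F(y)\}$. ■

For a sequence $f_1,\dots,f_T$ of Lipschitz functions on $X$, write $F_0=0$ and $F_t=f_1+\dots+f_t$.

DEFINITION 3. A *strategy* assigns to each history $(f_1,\dots,f_{t-1})$, $1\le t\le T$, a compactly supported Borel probability measure $\mu_t$ on $X$. It is *pure* if each $\mu_t$ is concentrated at one point. Its *regret* is
$$\operatorname{Reg}=\sum_{t=1}^T\int f_t\,d\mu_t-\inf_XF_T .$$

DEFINITION 4. A sequence $f_1,\dots,f_T$ is *admissible* if every $f_t$ is $L$-Lipschitz and every $F_t$ is quasi-convex.

By Proposition 1, every sequence from a pairwise poorly convex family of $L$-Lipschitz functions is admissible. Our bounds hold for each admissible sequence separately, so the opponent may choose $f_t$ after seeing $\mu_t$.

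We shall use the following case of the theorem of Sion (1958).

PROPOSITION 2. *Let $C$ and $D$ be nonempty compact convex subsets of normed spaces. If $K:C\times D\to\mathbb R$ is continuous, quasi-convex in the first variable and affine in the second, then $\min_C\max_DK=\max_D\min_CK$.*

PROPOSITION 3. *Let $\mathcal F$ be an additively quasi-convex family of continuous functions, and let $\mu$ be a probability measure on a compact convex set $C\subset X$. Then some $x\in C$ satisfies $f(x)\le\int f\,d\mu$ for all $f\in\mathcal F$.*

*Proof.* Take $f_1,\dots,f_k\in\mathcal F$ and put $g_i=f_i-\int f_i\,d\mu$. Every convex combination of the $g_i$ is quasi-convex and has integral zero, so its minimum on $C$ is at most $0$. Proposition 2, with $D$ the simplex of coefficients, gives $\min_C\max_ig_i\le0$. Thus the compact sets $\{x\in C:f(x)\le\int f\,d\mu\}$ have the finite intersection property. ■

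**3. Regret on convex subsets of normed spaces.** Let $V_T$ be the infimum, over all strategies on $X$, of the worst regret against sequences of $T$ linear functionals of norm at most $1$. Linear losses of norm at most $L$ form admissible sequences, so no strategy can guarantee less than $LV_T$ against all admissible sequences.

THEOREM 1. *There is a strategy, using finitely supported measures, such that for every admissible sequence,*
$$\operatorname{Reg}\le160\,LV_T\log_2(2T).$$

Clearly $V_T<\infty$. Also $V_T>0$, as one sees by giving one linear loss a random sign and taking the others to be zero. After rescaling the norm and the losses, we may therefore assume in this section that $V_T=T$ and $L=1$.

We need two lemmas. The first uses the martingale construction of convex functions due to Pisier (1975), which Srebro, Sridharan and Tewari (2011) applied to convex losses.

LEMMA 1. *There is a function $R:X\to[0,T]$ such that*
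$$R\Big(\frac{x+y}2\Big)\le\frac{R(x)+R(y)}2-\frac{\|x-y\|^2}{32}\qquad\text{whenever }\|x-y\|\ge4.\tag{1}$$

*Proof.* Put $W_0=0$ and
$$W_{k+1}(x)=\sup\Big\{\|d\|+\frac{W_k(x+d)+W_k(x-d)}2:\ x\pm d\in X\Big\}.$$
By induction, $W_T(x)$ is the supremum of $\mathbb E\sum_{t\le T}\|d_t\|$ over all $X$-valued martingales $M_t=M_{t-1}+\sigma_td_t$ with $M_0=x$. Here the $\sigma_t$ are independent fair signs and $d_t$ depends on $\sigma_1,\dots,\sigma_{t-1}$.

Given such a martingale, choose a functional $\varphi_t$ of norm at most $1$, depending only on $d_t$, with $\varphi_t(d_t)=\|d_t\|$. Against the losses $-\sigma_t\varphi_t$, every strategy has expected total loss $0$, while $M_T$ has expected total loss $-\mathbb E\sum\|d_t\|$. Therefore $0\le W_k\le W_T\le V_T=T$ for $k\le T$.

Define $R=T-T^{-1}\sum_{k=0}^{T-1}W_k$. Averaging the recursion over $k$ gives
$$R(x+d)-2R(x)+R(x-d)\ge2(\|d\|-1).$$
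Let $D=\|x-y\|\ge4$ and $k=\lfloor D/4\rfloor\ge D/8$. Divide $[x,y]$ into $2k$ parts of length $\ell=D/(2k)\ge2$. The second differences of $R$ at the interior division points are at least $\ell$. Adding them with weights $1,2,\dots,k,\dots,2,1$, we obtain
$$R(x)+R(y)-2R\Big(\frac{x+y}2\Big)\ge k^2\ell\ge\frac{D^2}{16}.\qquad■$$

Put $J=\lfloor\log_2T\rfloor$. Let $\xi_{jk}$ be independent exponential variables of mean $1$, and define
$$P(n)=n+60\sum_{j=0}^J\ \sum_{1\le k\le n/2^j}2^j\xi_{jk},\qquad n=0,\dots,T.$$
Then $P(n+1)\ge P(n)+1$ and $\mathbb EP(T)\le T+60T(J+1)$. The second lemma is a multiscale form of the perturbation argument of Kalai and Vempala (2005).

LEMMA 2. *Let $m:\{0,\dots,T\}\to\mathbb R\cup\{\infty\}$ be nonrandom and not identically $\infty$, and let $n^*$ be the least minimizer of $m+P$. For $0\le j\le J$ and $b>0$, the probability that some $n\ge n^*+2^j$ satisfies*
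$$(m+P)(n)\le(m+P)(n^*)+b$$
*is at most $\tau:=b/(60\cdot2^j)$.*

*Proof.* Call this event $B$, and let $B_k=\{(k-1)2^j\le n^*<k2^j\}$. On $B\cap B_k$ the index $n$ satisfies $k2^j\le n\le T$.

Condition on all variables except $\xi_{jk}$. The values of $m+P$ at indices below $k2^j$ are then fixed, and all the other values contain the summand $60\cdot2^j\xi_{jk}$. Unless $B\cap B_k$ is impossible, there is thus a real $\theta$ with
$$B_k=\{\xi_{jk}\ge\theta\},\qquad B\cap B_k\subset\{\theta\le\xi_{jk}\le\theta+\tau\}.$$
For the exponential distribution this gives $\Pr(B\cap B_k)\le\tau\Pr(B_k)$. Now sum over $k$. ■

*Proof of Theorem 1.* Put $N=\lfloor R\rfloor$ and $m_t(n)=\inf\{F_t(x):N(x)=n\}$. Whenever $m_t(n)<\infty$, choose $x_t(n)$ with $N(x_t(n))=n$ and $F_t(x_t(n))\le m_t(n)+1$. Let $n_t$ be the least minimizer of $m_t+P$. The agent takes for $\mu_t$ the distribution of $x_{t-1}(n_{t-1})$.

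Fix an admissible sequence, and write $G_t=F_t+P\circ N$ and $\Psi_t=\inf_XG_t$. For fixed $t$ put
$$x=x_{t-1}(n_{t-1}),\quad y=x_t(n_t),\quad D=\|x-y\|,\quad\ell=|n_t-n_{t-1}|.$$
We have $G_{t-1}(x)\le\Psi_{t-1}+1$ and $G_t(y)\le\Psi_t+1$. As $G_t-G_{t-1}=f_t$ is $1$-Lipschitz, it follows that
$$f_t(x)\le\Psi_t-\Psi_{t-1}+D+1,\tag{2}$$
$$G_{t-1}(y)\le\Psi_{t-1}+D+2,\qquad G_t(x)\le\Psi_t+D+2.\tag{3}$$

Let $c=D^2/32-\ell/2-1$ and $z=(x+y)/2$. If $c>0$, then (1) gives $N(z)\le\min\{n_{t-1},n_t\}-c$. By quasi-convexity of $F_{t-1}$ and (3),
$$\Psi_{t-1}\le G_{t-1}(z)\le\max\{G_{t-1}(x),G_{t-1}(y)\}-c\le\Psi_{t-1}+D+2-c.$$
So $c\le D+2$ in all cases, which implies $D\le35+4\sqrt\ell$.

If $2^j\le\ell<2^{j+1}$, then $D+2\le b_j:=43\cdot2^{j/2}$. In that case (3) shows that the event of Lemma 2 occurs with $b=b_j$, either for $m=m_{t-1}$ or for $m=m_t$. Consequently,
$$\mathbb E(D+1)\le36+\sum_{j=0}^Jb_j\frac{2b_j}{60\cdot2^j}\le36+62(J+1).$$
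Finally, $\Psi_0\ge0$ and $\Psi_T\le\inf F_T+P(T)$. Summing (2) and taking expectations gives
$$\operatorname{Reg}\le37T+122T(J+1)\le160\,T\log_2(2T).\qquad■$$

**4. A variational problem for quasi-convex functions.** In Sections 4, 5 and 7, $X$ is a closed convex subset of a Hilbert space $H$, lying within distance $r$ of one of its points. We take that point to be $0$. The nearest-point projection $\pi:H\to X$ is $1$-Lipschitz.

Let $\Gamma$ be the set of Lipschitz curves $\gamma:[0,1]\to X$. For any Lipschitz curve in $H$, define
$$\mathcal E(\gamma)=\int_0^1\|(v\gamma(v))'\|^2\,dv=\|\gamma(1)\|^2+\int_0^1v^2\|\gamma'(v)\|^2\,dv.\tag{4}$$
The two integrands differ by the derivative of $v\|\gamma(v)\|^2$, which proves the equality. The second expression shows that $\mathcal E(\pi\circ\gamma)\le\mathcal E(\gamma)$.

Put $A(v)=v^{3/4}$, so that $dA$ is a probability measure on $[0,1]$. For $\lambda>0$ and $\gamma\in\Gamma$ let
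$$C_F(\gamma)=\int_0^1F(\gamma(v))\,dA(v)+\lambda\mathcal E(\gamma).$$

THEOREM 2. *Let $F$ be Lipschitz and quasi-convex on $X$, and let $\eta>0$. There is $\gamma^*\in\Gamma$ such that for all $\gamma\in\Gamma$ and $0<v\le1$,*
$$C_F(\gamma)\ge C_F(\gamma^*)-\eta+\frac\lambda{144}\,v\,\|\gamma(v)-\gamma^*(v)\|^2.\tag{5}$$

The constant in (5) does not depend on the Lipschitz constant of $F$. This matters because $F$ will be a sum of many losses.

We obtain $\gamma^*$ from a convex program. Let $\Lambda>0$ be a Lipschitz constant of $F$. Put $h=\eta/2$ and $a_i=\inf F+ih$, and choose $n\ge1$ with $a_n\ge\sup F$. For $1\le i\le n$ define
$$K_i=\Big\{x\in H:\operatorname{dist}\big(x,\{F\le a_i\}\big)\le\frac{ih}{n\Lambda}\Big\}.$$
These sets are nonempty, closed, bounded and convex. Moreover, $K_i\subset\operatorname{int}K_{i+1}$, $X\subset K_n$, and
$$F>a_i\ \text{ on }X\setminus K_i,\qquad F\circ\pi\le a_{i-1}+\eta\ \text{ on }K_i.\tag{6}$$

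Consider numbers $0=u_0\le u_1\le\dots\le u_n=1$ and vectors $z_0=0$, $z_i\in u_iK_i$ $(1\le i\le n)$. Over all such systems, minimize
$$Q=a_0+h\sum_{i=1}^{n-1}\big(1-A(u_i)\big)+\lambda\sum_{i=1}^n\frac{\|z_i-z_{i-1}\|^2}{u_i-u_{i-1}}.\tag{7}$$
Here $\|z\|^2/u$ means $\sup_y(2\langle y,z\rangle-u\|y\|^2)$, so for $u=0$ it equals $0$ if $z=0$ and $\infty$ otherwise.

The feasible set is closed, bounded and convex, hence weakly compact. The function $Q$ is convex and lower semicontinuous, hence weakly lower semicontinuous. It is finite at the system
$$u_1=\dots=u_n=1,\qquad z_1=\dots=z_n\in K_1.\tag{8}$$
So its minimum $Q^*$ is finite and attained. From now on $(u_i,z_i)$ denotes a minimizer, and $m$ is the first index with $u_m=1$.

LEMMA 3. *We have $0<u_1<\dots<u_m=1$. Define*
$$y_i=\frac{z_i-z_{i-1}}{u_i-u_{i-1}}\quad(1\le i\le m),\qquad y_i=0\quad(m<i\le n+1),$$
$$p_i=z_i/u_i,\qquad q_i=\|y_{i+1}-p_i\|^2-\|y_i-p_i\|^2\qquad(1\le i\le n).$$
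*Then:*

(a) $\langle y_i-y_{i+1},x-p_i\rangle\ge0$ *for $x\in K_i$ and $1\le i\le n$;*

(b) $\lambda q_i\le hA'(u_i)$ *for $1\le i<n$, with equality if $u_i<1$.*

*Proof.* Suppose $u_1=0$, and mix the minimizer with (8), giving the latter a small weight $\theta$. The term $-hA(u_1)$ falls by $h\theta^{3/4}$, while the rest of $Q$ rises by at most $O(\theta)$, by convexity. This contradicts minimality.

Next suppose $u_{i-1}=u_i<u_{i+1}$. Then $i\ge2$ and $z_i=z_{i-1}$, so $z_i/u_i\in K_{i-1}\subset\operatorname{int}K_i$. Move $(u_i,z_i)$ slightly towards $(u_{i+1},z_{i+1})$. This preserves feasibility and the last sum in (7), but increases $A(u_i)$, again a contradiction. The first assertion follows. Note also that $z_m=\dots=z_n$.

For (a) with $i<m$, move $z_i$ towards $u_ix$. The derivative of $Q$ is $2\lambda u_i\langle y_i-y_{i+1},x-p_i\rangle$, and it must be nonnegative. For $i=m$, move $z_m,\dots,z_n$ together towards $x$. For $i>m$ the left side of (a) is zero.

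For (b) with $i<m$, replace $(u_i,z_i)$ by $(u,up_i)$ with $u$ near $u_i$. The derivative of $Q$ at $u_i$ is $\lambda q_i-hA'(u_i)$, and it must vanish. For $i=m<n$, replace $u_m$ by $1-\theta$ and each of $z_m,\dots,z_n$ by $(1-\theta)p_m$. This is feasible for small $\theta\ge0$, since $p_m\in\operatorname{int}K_{m+1}$. The derivative at $\theta=0$ is $hA'(1)-\lambda q_m$, which must be nonnegative. For $i>m$ we have $q_i=0$. ■

We also need the elementary inequality
$$A(u)+A'(u)(v-u)-A(v)\ge\frac{A'(u)(v-u)^2}{8(u+v)}\qquad(u>0,\ v\ge0).\tag{9}$$
By homogeneity we may take $u=1$. The left side and its derivative vanish at $v=1$. Its second derivative $\frac3{16}v^{-5/4}$ is at least $\frac3{16}$ for $v\le1$, and at least $\frac3{16}v^{-3}$ for $v\ge1$. So the left side is at least $\frac3{32}(v-1)^2/\max\{1,v\}$, which implies (9).

*Proof of Theorem 2.* STEP 1: *Construction of $\gamma^*$.* Let $z(v)$ be the piecewise affine function with $z(u_i)=z_i$. The curve $\gamma^0(v)=z(v)/v$ is constant on $(0,u_1]$, so it extends to a Lipschitz curve on $[0,1]$. Its energy $\mathcal E(\gamma^0)$ is the last sum in (7).

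For $u_{i-1}<v\le u_i$ we have $\gamma^0(v)\in K_i$. Indeed, this point equals $p_1$ if $i=1$, and lies between $p_{i-1}$ and $p_i$ otherwise. Put $\gamma^*=\pi\circ\gamma^0$. By (4) and (6),
$$C_F(\gamma^*)\le\sum_{i=1}^n(a_{i-1}+\eta)\big(A(u_i)-A(u_{i-1})\big)+\lambda\mathcal E(\gamma^0)=Q^*+\eta.\tag{10}$$

STEP 2: *The excess cost of another curve.* Fix $\gamma\in\Gamma$ and put $\zeta(v)=v\gamma(v)$. Let $v_i$ be the largest $v$ with $\gamma(v)\in K_i$, or $0$ if there is none. With $v_0=0$ we have $v_0\le v_1\le\dots\le v_n=1$ and $\zeta(v_i)\in v_iK_i$. By (6), $F(\gamma(v))\ge a_{i-1}$ on $(v_{i-1},v_i]$. Hence
$$\int_0^1F(\gamma)\,dA\ge a_0+h\sum_{i=1}^{n-1}\big(1-A(v_i)\big).\tag{11}$$

Introduce the notation
$$d_i=v_i-u_i,\qquad S_i=u_i+v_i,\qquad b_i=\zeta(v_i)-v_ip_i,\qquad s_i=2\langle y_i-y_{i+1},b_i\rangle,$$
and let $e(v)=\zeta'(v)-y_i$ for almost every $v\in(v_{i-1},v_i]$. Lemma 3(a) gives $s_i\ge0$.

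On $(v_{i-1},v_i]$ we have $\|\zeta'\|^2=\|e\|^2+2\langle y_i,\zeta'\rangle-\|y_i\|^2$. Integrating and summing by parts, with $y_{n+1}=0$, we get
$$\begin{aligned}\mathcal E(\gamma)&=\int_0^1\|e\|^2+\sum_{i=1}^n\Big[2\langle y_i-y_{i+1},\zeta(v_i)\rangle+\big(\|y_{i+1}\|^2-\|y_i\|^2\big)v_i\Big]\\&=\int_0^1\|e\|^2+\sum_{i=1}^n(s_i+q_iv_i).\end{aligned}$$
The same computation for $z$, with the nodes $u_i$, gives $\mathcal E(\gamma^0)=\sum q_iu_i$. Since $d_n=0$, it follows from (11) that
$$C_F(\gamma)-Q^*\ge\lambda\int_0^1\|e\|^2+\lambda\sum_{i=1}^ns_i+\sum_{i=1}^{n-1}\big[\lambda q_id_i+hA(u_i)-hA(v_i)\big].$$

By Lemma 3(b), $\lambda q_id_i\ge hA'(u_i)d_i$ for $i<n$, because $d_i\le0$ when $u_i=1$. Also $hA'(u_i)\ge\lambda q_i^+$, where $q_i^+=\max\{q_i,0\}$. Applying (9), we conclude that
$$\frac{C_F(\gamma)-Q^*}\lambda\ge\int_0^1\|e\|^2+\sum_{i=1}^ns_i+\frac18\sum_{i=1}^n\frac{q_i^+d_i^2}{S_i}.\tag{12}$$
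Write the left side as $g^2$ with $g\ge0$. In particular,
$$\Big\|\int_0^ve\Big\|\le g\sqrt v\qquad(0\le v\le1).\tag{13}$$

STEP 3: *Comparison at equal levels of $F$.* Put $\omega_i=\zeta(v_i)-z_i-d_iy_{i+1}$, so that $\omega_0=0$, and put $\varepsilon_i=\int_{v_{i-1}}^{v_i}e$. Since $z_i-z_{i-1}=(u_i-u_{i-1})y_i$ for every $i$, we have
$$\omega_{i-1}+\varepsilon_i=b_i-d_i(y_i-p_i),\qquad\omega_i=b_i-d_i(y_{i+1}-p_i).\tag{14}$$
Taking squared norms gives the identity
$$\|\omega_i\|^2=\|\omega_{i-1}+\varepsilon_i\|^2+d_is_i+d_i^2q_i.$$
Now $|d_i|\le S_i$ and $S_i\ge S_{i-1}+(v_i-v_{i-1})$. By the Cauchy–Schwarz inequality,
$$\frac{\|\omega_i\|^2}{S_i}\le\frac{\|\omega_{i-1}\|^2}{S_{i-1}}+\int_{v_{i-1}}^{v_i}\|e\|^2+s_i+\frac{q_i^+d_i^2}{S_i},$$
where the first term on the right is omitted for $i=1$. Summing and using (12), we obtain $\|\omega_k\|^2\le8g^2S_k$ for every $k$.

Let $w_k=\sum_{i=1}^kd_i(y_i-y_{i+1})$. By (14), $w_k=\omega_k-\int_0^{v_k}e$. So (13) yields
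$$\|w_k\|\le(1+\sqrt8)\,g\sqrt{S_k}\qquad(0\le k\le n).\tag{15}$$

STEP 4: *Comparison at equal values of $v$.* Fix $v\in(0,1]$. For $0\le\theta\le1$ put
$$Z(\theta)=\sum_{i=1}^n(y_i-y_{i+1})\min\{v,\ u_i+\theta d_i\}.$$
Then $Z(0)=z(v)$ and $Z(1)=\zeta(v)-\int_0^ve$.

The numbers $u_i+\theta d_i=(1-\theta)u_i+\theta v_i$ are nondecreasing in $i$. Thus, for all but finitely many $\theta$, we have $Z'(\theta)=w_k$, where $k\ge0$ is the last index with $(1-\theta)u_k+\theta v_k<v$. For this index, $S_k\le v/\min\{\theta,1-\theta\}$. Since $\int_0^1\min\{\theta,1-\theta\}^{-1/2}d\theta=\sqrt8$, inequalities (13) and (15) give
$$\|\zeta(v)-z(v)\|\le\big(1+\sqrt8(1+\sqrt8)\big)g\sqrt v\le12g\sqrt v.$$
As $\gamma(v)\in X$ and $\pi$ is $1$-Lipschitz,
$$v\|\gamma(v)-\gamma^*(v)\|^2\le\frac{\|\zeta(v)-z(v)\|^2}v\le144g^2.$$
Together with (10), this proves (5). ■

**5. Main theorem on pairwise poorly convex families.** We now use Theorem 2 in the standard potential argument for following a regularized leader (see Hazan). The agent selects a curve and plays a random point on it.

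THEOREM 3. *Let $X$ be a closed convex subset of a Hilbert space, lying within distance $r$ of one of its points. There is a strategy, depending only on $X$, $r$, $L$ and $T$, such that*
$$\operatorname{Reg}\le37Lr\sqrt T\tag{16}$$
*for every admissible sequence. In particular, (16) holds for every sequence from any pairwise poorly convex family of $L$-Lipschitz functions.*

*Proof.* Put $\lambda=18L\sqrt T/r$, $\eta=Lr/\sqrt T$ and $\Phi_t=\inf_\Gamma C_{F_t}$. Then $\Phi_0=0$, and constant curves show that $\Phi_T\le\inf_XF_T+\lambda r^2$.

At stage $t$, let $\gamma^*$ be the curve given by Theorem 2 for $F=F_{t-1}$, and let $\mu_t$ be the image of $dA$ under $\gamma^*$. (If $F_{t-1}$ is not quasi-convex, choose $\mu_t$ arbitrarily.)

For $\gamma\in\Gamma$ put $M=\sup_v\sqrt v\,\|\gamma(v)-\gamma^*(v)\|$. Since $\int_0^1v^{-1/2}dA(v)=3$,
$$\int_0^1f_t(\gamma)\,dA\ge\int f_t\,d\mu_t-3LM.$$
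Adding this to (5), we get
$$C_{F_t}(\gamma)\ge\Phi_{t-1}-\eta+\int f_t\,d\mu_t+\frac{\lambda M^2}{144}-3LM.$$
The last two terms together are at least $-324L^2/\lambda$. Taking the infimum over $\gamma$ gives
$$\int f_t\,d\mu_t\le\Phi_t-\Phi_{t-1}+\frac{324L^2}\lambda+\eta.$$
Summation over $t$ yields $\operatorname{Reg}\le\lambda r^2+324L^2T/\lambda+\eta T=37Lr\sqrt T$. ■

REMARK 1. Each stage requires solving the single convex program (7), whose data are finitely many sublevel sets of $F_{t-1}$. The weights $p$ of Definition 1 are never used, so it does not matter how close they come to $0$ or $1$.

For general non-convex losses, every pure strategy can be forced to incur linear regret (see Suggala and Netrapalli (2020)). The next theorem locates the boundary among families of quasi-convex functions.

THEOREM 4. *Let $\mathcal F$ be a family of quasi-convex $L$-Lipschitz functions on $X$.*

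(i) *If $\mathcal F$ is additively quasi-convex, then some pure strategy, depending on $\mathcal F$, satisfies (16) for all sequences from $\mathcal F$. The same holds on every nonempty closed convex subset of $X$, with its own $r$.*

(ii) *Otherwise there are a segment $I\subset X$ and $\varepsilon>0$ such that, for every $T$, every pure strategy on $I$ has regret at least $\varepsilon T$ on $I$ against some sequence from $\mathcal F$.*

*Proof.* (i) The closed convex hull of a compact subset of $H$ is compact. So Proposition 3 replaces each $\mu_t$ of Theorem 3 by a point that is at least as good for every loss in $\mathcal F$. The hypothesis passes to convex subsets.

(ii) Let $g=\sum_{i=1}^kc_ig_i$, with $c_i>0$ and $g_i\in\mathcal F$, fail to be quasi-convex. By continuity there is a nondegenerate segment $I=[a,b]$ with $g(a)=g(b)<g(x)$ for all interior points $x$ of $I$.

Suppose some $x\in I$ satisfies $g_i(x)\le(g_i(a)+g_i(b))/2$ for all $i$. Then $g(x)\le g(a)$, so $x$ is an endpoint and all these inequalities are equalities. Hence $g_i(a)=g_i(b)$ for all $i$. Quasi-convexity of the $g_i$ now gives $g\le g(a)$ on $I$, a contradiction. Therefore
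$$\varepsilon:=\min_{x\in I}\max_i\Big(g_i(x)-\frac{g_i(a)+g_i(b)}2\Big)>0.$$
Answer each point chosen by the strategy with a maximizing $g_i$. The total loss is then at least $\varepsilon T+(F_T(a)+F_T(b))/2\ge\varepsilon T+\inf_IF_T$. ■

**6. Examples.** The first two examples give families with non-convex members. The last two illustrate the size of the bounds.

EXAMPLE 1. Let $h>0$ be concave on $X$. The ratios $g/h$ with $g\ge0$ convex form a pairwise poorly convex family. Indeed, for $z=\theta x+(1-\theta)y$ they all satisfy Definition 1 with
$$p=\frac{\theta h(x)}{\theta h(x)+(1-\theta)h(y)}.$$
Our theorems apply to the $L$-Lipschitz members of this family. The strategies of Theorems 1 and 3 need not know $h$, and the bounds do not involve $\sup h/\inf h$.

EXAMPLE 2. Let $f_\beta(x)=-\exp(-\|x-\beta\|^2)$, where $\beta$ ranges over a subset of $H$ of diameter at most $\sqrt2$ (compare Example 4 of Radzik (2020)). These functions are $1$-Lipschitz.

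Along a line parametrized by arc length, a positive combination of them has the form $-\sum c_i\exp(-(t-t_i)^2)$ with $c_i>0$ and $|t_i-t_j|\le\sqrt2$. The logarithm of the sum has second derivative $-2+4\sigma^2$, where $\sigma^2\le1/2$ is the variance of a distribution on the points $t_i$. The sum is thus log-concave, so the family is additively quasi-convex.

EXAMPLE 3. On the ball of radius $r$, take $f_t(x)=\sigma_tL\langle a,x\rangle$, with a unit vector $a$ and independent fair signs $\sigma_t$. Every strategy has expected regret $Lr\,\mathbb E|\sum\sigma_t|\ge Lr\sqrt{T/2}$, by Khintchine's inequality. So (16) is optimal up to the constant.

EXAMPLE 4. For the probability simplex in $\mathbb R^n$ with the $\ell_1$ norm, $V_T\le\sqrt{2T\ln n}$ (see Cesa-Bianchi and Lugosi (2006), Chapter 2). Theorem 1 then gives regret $O(L\sqrt{T\ln n}\,\log(2T))$ for all admissible sequences.

**7. Applications to games and stochastic optimization.** Here $X$ and $r$ are as in Theorem 3, and
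$$\varepsilon_T=37Lr/\sqrt T.$$
By Proposition 1, each result below applies to pairwise poorly convex families. The passage from regret bounds to sparse strategies follows Freund and Schapire (1999).

The first result is a dimension-free counterpart of Theorem 14 of Radzik (2020).

THEOREM 5. *Let $\mathcal F$ be an additively quasi-convex family of $L$-Lipschitz functions with $\sup_{f\in\mathcal F}f(x)>0$ for each $x\in X$. Then there are $f_1,\dots,f_T\in\mathcal F$ such that*
$$\frac1T\sum_{t=1}^Tf_t(x)>-\varepsilon_T\qquad\text{for all }x\in X.$$

*Proof.* Run the pure strategy of Theorem 4(i), and answer its point $x_t$ with a function $f_t$ satisfying $f_t(x_t)>0$. By (16), $\inf_XF_T>-T\varepsilon_T$. ■

REMARK 2. The order $T^{-1/2}$ cannot be improved, even with unequal weights. The coordinate functionals on the unit ball of $\ell_2$ have nonnegative supremum at every point, while any convex combination of $T$ of them has minimum at most $-T^{-1/2}$. It remains to add an arbitrarily small positive constant to each functional.

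Next consider two agents with strategy sets $X$ and $Y$, where $Y$ is a measurable space. They maximize bounded, jointly measurable payoffs $K_1$ and $K_2$, extended to probability measures by integration. The following is a dimension-free counterpart of Theorem 15 of Radzik (2020).

THEOREM 6. *Assume that $\{-K_1(\cdot,y):y\in Y\}$ is an additively quasi-convex family of $L$-Lipschitz functions, and that $(\mu^*,\nu^*)$ is a Nash equilibrium in mixed strategies. Then there is $\nu=T^{-1}\sum_{t=1}^T\delta_{y_t}$ such that*
$$\sup_xK_1(x,\nu)\le K_1(\mu^*,\nu)+\varepsilon_T,\qquad\sup_yK_2(\mu^*,y)=K_2(\mu^*,\nu)=K_2(\mu^*,\nu^*).$$

*Proof.* The set $Y_0$ of best replies to $\mu^*$ has $\nu^*$-measure $1$. Run the strategy of Theorem 3. Since $K_1(\mu_t,\nu^*)\le K_1(\mu^*,\nu^*)$, there is $y_t\in Y_0$ with $K_1(\mu_t,y_t)\le K_1(\mu^*,y_t)$. Put $f_t=-K_1(\cdot,y_t)$. Then (16) gives the first assertion, and $y_t\in Y_0$ gives the second. ■

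The last application uses the usual conversion of an online strategy into a statistical one (see Cesa-Bianchi, Conconi and Gentile (2004)).

THEOREM 7. *Let $\mathcal F$ be an additively quasi-convex family of $L$-Lipschitz functions that is separable in the uniform norm. Let $f_1,\dots,f_T$ be independent, identically distributed random members of $\mathcal F$ with finite mean $\bar f(x)=\mathbb Ef_1(x)$. Without knowing their distribution, one can select from the sample a random point $\hat x\in X$ with*
$$\mathbb E\bar f(\hat x)\le\inf_X\bar f+\varepsilon_T.$$

*Proof.* We first make the strategy of Theorem 3 measurable. Fix a dense sequence in the set of finite sums of members of $\mathcal F$, including the empty sum. Apply Theorem 2, with $\eta/3$, to the first term of this sequence within uniform distance $\eta/3$ of $F_{t-1}$. The resulting curve satisfies (5) for $F_{t-1}$ and $\eta$, so (16) is preserved.

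Now $\mu_t$ is independent of $f_t$, whence $\mathbb E\int f_t\,d\mu_t=\mathbb E\int\bar f\,d\mu_t$. Also $\mathbb E\inf F_T\le T\inf\bar f$. Take expectations in (16) and draw $\hat x$ from $T^{-1}\sum\mu_t$. ■

REMARK 3. Separability is automatic when $H$ is finite-dimensional. Theorem 7 reaches accuracy $\varepsilon$ with $O(L^2r^2\varepsilon^{-2})$ samples, as in the convex case. Hazan, Levy and Shalev-Shwartz (2015) use of order $\varepsilon^{-4}$ samples, up to a logarithm. The settings differ: their hypothesis is local and their method queries values and gradients, whereas ours uses the whole sampled functions.

**8. Concluding remarks.** With full information, pairwise poorly convex families of Lipschitz losses admit the same dimension-free regret bound as convex losses in Hilbert spaces, up to an absolute constant. In general normed spaces the two problems differ by at most a logarithmic factor.

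We do not know whether the logarithm in Theorem 1 can always be removed. Step 3 in the proof of Theorem 2 rests on an identity for squared Hilbert norms, so another argument would be needed. It would also be of interest to know whether, for smooth pairwise poorly convex families, a bound of the form (16) can be attained with one gradient evaluation per stage.
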